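# The Size of the Convergence Region of Newton's Method for Planck's Radiation Law Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximum in Planck's radiation law is located by solving $e^{-z}-1+z/a=0$ with $a=5$. We ask how often Newton's method finds the desired solution from a random complex starting point. Our only hypothesis is that the method converges to a solution $z^*$ from the single point $z_0=a$, which is true for $a=5$. We prove that the proportion of the disc $|z|<R$ attracted to $z^*$ tends to $1/2$ from above, with an excess of exact order $2^{-\log^*R}$, where $\log^*$ is the iterated logarithm. The leading term of the excess does not depend on $a$, and it is halved when $R$ is replaced by $e^R$. Under the same hypothesis, the starting points that lead to no solution form a set of zero area and Hausdorff dimension two.

**Keywords:** Newton's method; convergence region; Planck's radiation law; iterated logarithm; Hausdorff dimension

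## 1. Introduction

This paper deals with the approximation of a solution $z^*$ of the equation

$$G(z):=e^{-z}-1+\frac za=0,\tag{1}$$

where $a\neq0$ is a complex parameter. For $a=5$, the positive solution determines the constant in Wien's displacement law. Newton's method for Equation (1) is

$$z_{n+1}=N(z_n),\qquad N(z)=z-\frac{G(z)}{G'(z)}=a+\frac{z-a+1}{1-e^z/a}.\tag{2}$$

We regard $N$ as a meromorphic function. Its fixed points are the zeros of $G$, and they are all attracting.

Argyros, Magreñán, Orcos and Sarría [1] refine the Kantorovich theory [2] in order to enlarge the convergence region of Newton's method. As an application, they verify the following condition for $a=5$.

**(A)** The sequence (2) with $z_0=a$ is well defined and converges to a zero $z^*$ of $G$.

This starting point is special. By Equation (2), every point far enough to the right is sent close to $a$ in one step. A semi-local result at $z_0=a$ therefore certifies most of a half-plane, and it is natural to ask how large the whole convergence region is. Let $B$ be the open set of starting points from which the method converges to $z^*$, and put

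$$P(R)=\frac{\text{area of }B\cap\{|z|<R\}}{\pi R^2}.$$

The real line gives a motivating example. For $a=5$ the function $G$ is convex, with its minimum at $\log5$. Real points to the right of $\log 5$ lead to $z^*$, and those to the left lead to the trivial zero $0$. The successful proportion of $[-R,R]$ is thus $1/2-(\log5)/(2R)$.

In the plane the limit is again $1/2$, but it is approached from above and far more slowly. Under (A) we shall prove that

$$P(R)=\frac12+\frac{\Theta(R)}{2(1+\Theta(R))}+O\Big(\frac1{\log\log R}\Big),\tag{3}$$

where $\Theta$ is positive, does not depend on $a$, and satisfies $\Theta(e^R)=\Theta(R)/2$. We also find the area and the dimension of the set of failures. The closest earlier work is that of Barański, Fagella, Jarque and Karpińska [3], who exclude wandering domains for these maps, and that of Wolff [4], who proves convergence almost everywhere for a different class of functions.

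Section 2 contains the convergence analysis and a comparison with earlier results. Section 3 gives examples in which (A) holds, and Section 4 returns to Planck's law.

## 2. Global Convergence Analysis

We write $S(z,\varrho)$ for an open disc, $|X|$ for area, $\operatorname{dens}(X,Y)=|X\cap Y|/|Y|$, and $f^n$ for the $n$th iterate of $f$. The letters $C,c$ denote positive constants that may change from line to line. Constants are absolute in Lemmas 1–4 and may depend on $a$ afterwards. We use two classical facts.

- **Koebe's theorems** [5]. If $\psi$ is univalent on $S(u,\varrho)$, then $|\psi''(u)/\psi'(u)|\le4/\varrho$, and the image of $\psi$ contains $S(\psi(u),\varrho|\psi'(u)|/4)$. In particular, the univalent functions on a domain have uniformly bounded distortion on each compact subset.
- **The covering property** [6]. Let $f$ be meromorphic in $\mathbb C$, and let $U\subset\mathbb C$ be a simply connected domain containing no critical or asymptotic value of $f$. Then $f$ maps each component of $f^{-1}(U)$ conformally onto $U$.

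We begin with auxiliary results on the model iteration

$$g(u)=u+1-e^u,$$

which is Newton's method for $1-e^{-u}$. It commutes with the translations in $\Gamma=2\pi i\mathbb Z$. Its critical points are the points of $\Gamma$, and they are fixed. For $u=t+i\theta$,

$$\operatorname{Re}g(u)=t+1-e^t\cos\theta,\qquad\operatorname{Im}g(u)=\theta-e^t\sin\theta.\tag{4}$$

Moreover,

$$|g(u)|\le e^{1/2}-3/2<1/6\quad\text{for }|u|\le1/2.\tag{5}$$

Let $Q_0=[0,1)+i[0,2\pi)$. A *cell* is a translate of $Q_0$ by an element of $\mathbb Z+\Gamma$.

**Lemma 1.**

**(a)** *The map $g$ has no finite asymptotic value, and $N$ has none other than $a$.*

**(b)** *The limit $\Phi(v)=\lim_{n\to\infty}g^n(v-n)$ is an entire function, and*

$$\Phi(v+1)=g(\Phi(v)),\qquad\Phi(v+2\pi i)=\Phi(v)+2\pi i.$$

*For $\operatorname{Re}v\le-3$ we have $|\Phi(v)-v|\le2e^{\operatorname{Re}v}$.*

**(c)** *On a simply connected domain $U\subset\mathbb C\setminus\Gamma$, every local branch of $\Phi^{-1}$ extends to a univalent function. The function $\Phi$ has no critical value in $U$.*

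**(d)** *If $t$ is large, $X$ is a Borel set and $Q\subset\{\operatorname{Re}u<-t\}$ is any translate of $Q_0$, then*

$$\operatorname{dens}(X,Q)=\operatorname{dens}(\Phi^{-1}(X),Q)+O(e^{-t}).$$

**Proof.** (a) In either case, such an asymptotic value would give a curve tending to $\infty$ on which $e^u/u$ has a finite nonzero limit. On this curve $\operatorname{Re}u=\log|u|+O(1)$, so the curve eventually lies in the right half-plane. There $u-\log u$ is continuous, and its exponential has a nonzero limit. Hence $u-\log u$ converges along the curve, which is impossible.

(b) Put $\Phi_n(v)=g^n(v-n)$. For $\operatorname{Re}v\le-3$, induction on $j$ gives

$$|g^j(v-n)-(v-n+j)|\le2e^{\operatorname{Re}v-n+j},\qquad0\le j\le n.$$

By Cauchy's estimate, the $\Phi_n'$ are uniformly bounded for $\operatorname{Re}v\le-4$. Since $\Phi_{n+1}(v)=\Phi_n(v-e^{v-n-1})$, the sequence converges uniformly for $\operatorname{Re}v\le-5$. The identity $\Phi_{n+1}(v+1)=g(\Phi_n(v))$ then gives locally uniform convergence in $\mathbb C$, and the assertions follow.

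(c) Cauchy's estimate also gives $\Phi'(v)=1+O(e^{\operatorname{Re}v})$ as $\operatorname{Re}v\to-\infty$. Let $\Phi(v_0)=u_0\in U$. Since $\Phi(v)=g^n(\Phi(v-n))$ and the critical points of $g$ are fixed, we have $\Phi'(v_0)\ne0$.

Choose $v_n\to v_0$ with $\Phi_n(v_n)=u_0$. By (a) and the covering property, there is a branch $\psi_n$ of $\Phi_n^{-1}$ on $U$ with $\psi_n(u_0)=v_n$. As $\psi_n'(u_0)\to1/\Phi'(v_0)$, these branches form a normal family by Koebe's theorems. Any limit is the required branch.

(d) The function $\Phi$ is univalent on a left half-plane, and its Jacobian on $Q$ is $1+O(e^{-t})$. The sets $\Phi(Q)$ and $Q$ differ only within distance $O(e^{-t})$ of $\partial Q$. □

Far to the right, $g$ sends about half of the points to the left and spreads them evenly. The next lemma makes this precise.

**Lemma 2.** *Let $t$ be large.*

**(a)** *For $b\ge0$, the proportion of $\theta\in[0,2\pi)$ with $|\operatorname{Re}g(t+i\theta)|\le b$ is $O((b+t)e^{-t})$. The proportion with $\operatorname{Re}g(t+i\theta)>b$ is $1/2+O((b+t)e^{-t})$.*

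**(b)** *Let $Z$ be a Borel set and $d\in[0,1]$. Suppose that $|\operatorname{dens}(Z,Q)-d|\le\beta$ for every cell $Q\subset\{\operatorname{Re}u<-t\}$. Then*

$$\operatorname{dens}\big(g^{-1}(Z)\cap\{\operatorname{Re}g<0\},\,t+Q_0\big)=d/2+O(\beta+1/t).$$

**Proof.** Part (a) follows from Equation (4).

For (b), call $\psi(Q)$ a *piece* if $Q\subset\{\operatorname{Re}u<-t\}$ is a cell and $\psi$ is a branch of $g^{-1}$ on the left half-plane. The pieces are disjoint. By Koebe's theorems, $|\psi'|$ is constant on $Q$ up to a factor $1+O(1/t)$. So $g^{-1}(Z)$ has density $d+O(\beta+1/t)$ in each piece.

A piece that meets $t+Q_0$ has diameter $O(e^{-t})$, because $|g'|\ge e^t-1$ on that rectangle. Hence the pieces contained in the rectangle cover its part where $\operatorname{Re}g<0$, except for points with $|\operatorname{Re}g|\le t+2$ and points within $O(e^{-t})$ of its boundary. Now apply (a). □

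Let $v$ be uniformly distributed in $Q_0$, and consider the random two-sided orbit $u_n=\Phi(v+n)$, $n\in\mathbb Z$, of $g$. For a $\Gamma$-periodic Borel function $\varphi\ge0$, a change of variables on $\mathbb C/\Gamma$ gives

$$\mu(\varphi):=\mathbb E\sum_{n\in\mathbb Z}\varphi(u_n)=\frac1{2\pi}\int_{0\le\operatorname{Im}u<2\pi}\varphi\rho\,dA,\qquad\rho(u)=\sum_{\Phi(v)=u}|\Phi'(v)|^{-2}.$$

For a periodic set $X$, the number $\mu(X)$ is the expected number of visits to $X$. Thus $\mu(g^{-1}(X))=\mu(X)$, and $\mu(X)\le1$ if no orbit visits $X$ twice. Put

$$r(t)=\frac1{2\pi}\int_0^{2\pi}\rho(t+i\theta)\,d\theta,\qquad m(x)=\int_x^\infty r(t)\,dt,\qquad p(x)=\operatorname{Prob}\Big(\sup_n\operatorname{Re}u_n>x\Big).$$

By Lemma 1(c), Koebe's theorems apply to each term of $\rho$. Therefore

$$\rho(u')\le e^{8|u-u'|/t}\rho(u)\tag{6}$$

whenever $t>0$ and $u,u'$ both lie in $\{\operatorname{Re}u\ge t\}$ or both lie in $\{\operatorname{Re}u\le-t\}$.

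**Lemma 3.** *The function $\rho$ is locally bounded on $\mathbb C\setminus\Gamma$. Moreover, $r(t)\le C$ for $t\le-1$, and $r(t)\le C/(t\log t)$ for $t\ge2$.*

**Proof.** Let $\mathcal T=\{\operatorname{Re}u<1/2,\ |\operatorname{Im}u|<1/2\}+\Gamma$. For $t<1/2$ and $|\theta|<1/2$, Equation (4) gives $|\operatorname{Im}g|\le|\theta|$ and $\operatorname{Re}g\le-\log\cos\theta<1/2$. Hence $g(\mathcal T)\subset\mathcal T$.

Along an orbit in $\mathcal T$, a real part below $-1$ increases by more than $1/2$ at each step. A real part that is at least $-1$ stays above $-1$ afterwards. So for $t\le-1$, no orbit visits $\mathcal T\cap\{t-1/2\le\operatorname{Re}u<t\}$ twice. This set has area $1/2$ per period, so Equation (6) gives $\rho\le C$ on $\{\operatorname{Re}u\le-1\}$. Koebe's theorems, applied along chains of discs, then give local boundedness on $\mathbb C\setminus\Gamma$.

Likewise, no orbit visits $\{\operatorname{Re}u\ge1\}\cap g^{-1}(\mathcal T)$ twice. By Lemma 2(b), the density of this set in $t+Q_0$ tends to $1/(4\pi)$. Equation (6) now gives $m(1)<\infty$, and also

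$$r(t)\le\frac Ct\int_t^{2t}r\le\frac Ct\qquad(t\ge1).\tag{7}$$

For large $x$, the inequality $\operatorname{Re}g(u)\ge x$ forces $\operatorname{Re}u\ge\log x-1$. By invariance, Equations (6) and (7), and Lemma 2(a),

$$\int_x^{2x}r=\mu(\{x\le\operatorname{Re}g\le2x\})\le C\int_{\log x-1}^\infty\frac{(x+t)e^{-t}}t\,dt\le\frac C{\log x}.$$

Inserting this in the first inequality of (7) completes the proof. □

**Lemma 4.** *There is a continuous nonincreasing function $\Theta:\mathbb R\to(0,\infty)$ with $\Theta(e^x)=\Theta(x)/2$ such that, as $x\to\infty$,*

$$p(x)=\frac{\Theta(x)}{2+\Theta(x)}+O(1/x).\tag{8}$$

*Furthermore,*

$$0\le p(x)-p(x')\le\int_x^{16x}r=O(1/\log x)\quad\text{for }x\le x'\le16x.\tag{9}$$

**Proof.** For $x\ge2$, the inequality $\operatorname{Re}g(u)>e^x$ forces $\operatorname{Re}u\ge x-1$. By invariance, Lemma 2(a), and Equations (6) and (7),

$$m(e^x)=\int_{x-1}^\infty r(t)\Big(\frac12+O\big(t^{-1}+e^{x-t}\big)\Big)dt=\frac{m(x)}2+O(1/x).$$

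Since $\exp^n(x)\ge e^nx$, the limit

$$\Theta(x)=\lim_{n\to\infty}2^nm(\exp^n(x))\tag{10}$$

exists locally uniformly on $\mathbb R$, and $\Theta(x)=m(x)+O(1/x)$. It is continuous and nonincreasing, and it satisfies the functional equation.

We next show that $\Theta>0$. If $t\ge x$ and $\cos\theta<-1/2$, then $\operatorname{Re}g(t+i\theta)>e^x/2$. These angles have proportion $1/3$. Invariance and Equation (6) therefore give $m(e^x/2)\ge m(x)/4$ for all $x\ge x_0$, where $x_0$ is large. Also $m(x_0)>0$, because $\Phi$ is a nonconstant entire function. With $x_{n+1}=e^{x_n}/2$ we obtain

$$x_nm(x_n)\ge4^{-n}x_nm(x_0)\to\infty.$$

Hence $\Theta(x_n)>0$ for large $n$, and $\Theta>0$ everywhere by monotonicity.

To prove Equation (8), let

$$Z_x=\{u:\operatorname{Re}g^n(u)\le x\text{ for all }n\ge0\}.$$

As $m(x)<\infty$, the random orbit almost surely visits $\{\operatorname{Re}u>x\}$ only finitely often. Counting only its last visit gives

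$$p(x)=\mu\big(\{\operatorname{Re}u>x\}\cap g^{-1}(Z_x)\big).\tag{11}$$

The set of $v$ with $\operatorname{Re}\Phi(v+n)\le x$ for all $n\in\mathbb Z$ is invariant under $\mathbb Z+\Gamma$. So it has density $1-p(x)$ in every translate of $Q_0$. On $\{\operatorname{Re}v\le-3\}$ it coincides with $\Phi^{-1}(Z_x)$. By Lemma 1(d),

$$\operatorname{dens}(Z_x,Q)=1-p(x)+O(e^{-t})\tag{12}$$

for all translates $Q\subset\{\operatorname{Re}u<-t\}$ of $Q_0$, uniformly in $x$.

Since $Z_x\subset\{\operatorname{Re}u\le x\}$, Lemma 2 shows that $g^{-1}(Z_x)$ has density $(1-p(x))/2+O(1/t)$ in $t+Q_0$ for $t\ge x$. On this rectangle $\rho$ is constant up to a factor $1+O(1/t)$. Summing over $t=x,x+1,\dots$ in Equation (11) gives

$$p(x)=\tfrac12m(x)(1-p(x))+O(1/x),$$

which implies Equation (8).

Finally, if the supremum of the real parts lies in $(x,x']$, then the orbit visits $\{x<\operatorname{Re}u\le16x\}$. So Equation (9) follows from Lemma 3. □

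We now connect the model with Equation (1). Put $\zeta(z)=(a-z)e^z/a$. Then $G(z)=e^{-z}(1-\zeta(z))$, and

$$\zeta(z+s)/\zeta(z)\to e^s\quad\text{as }z\to\infty,\text{ locally uniformly in }s.\tag{13}$$

**Lemma 5.** *Let $a\neq0$.*

**(a)** *If $z_n\to\infty$ and $\zeta(z_n)$ has a finite nonzero limit, then the $z_n$ stay within bounded distance of the zeros of $G$. For every real $y$ with $|y|\ge2$, there is a zero within distance $C$ of $-\log|y|+iy$.*

**(b)** *If $G(\xi)=0$ and $\varepsilon=1/(\xi-a)$, then*

$$N(\xi+s)-\xi=g_\varepsilon(s):=\frac{g(s)}{1+\varepsilon e^s}.\tag{14}$$

*If $|\xi|$ is large, Newton's method converges to $\xi$ from every point of $S(\xi,1/2)$.*

**Proof.** The first assertion of (a) follows from Equation (13) and Hurwitz's theorem. The second follows from the first, because $|\zeta(-\log|y|+iy)|\to1/|a|$.

For (b), substitute $e^\xi/a=-\varepsilon$ in Equation (2). For small $\varepsilon$, Equation (5) shows that $g_\varepsilon$ maps $S(0,1/2)$ into $S(0,1/4)$. It fixes $0$, so Schwarz's lemma applies. □

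**Proposition 1.** *Suppose that (A) holds. Let $Q=-\log|y|-h+iy+Q_0$, where $y$ is real and $|y|$ and $h$ are large. Put $\delta=e^{-h}+1/\log\log|y|$. Then*

$$\operatorname{dens}(B,Q)=p(\log|y|)+O(\delta).$$

*Outside a subset of $Q$ of density $O(\delta)$, Newton's method converges either to $z^*$ or to a zero with imaginary part $y+O(|y|^{1/4})$.*

**Proof.** Take a zero $\xi$ within distance $C$ of $-\log|y|+iy$. Then $|\varepsilon|$ is comparable to $1/|y|$, and

$$Q'=Q-\xi\subset\{\operatorname{Re}s<C-h,\ |\operatorname{Im}s|\le C\}.$$

Put $x=\frac14\log|y|$ and $\mathcal D=S(0,1/4)+\Gamma$. By Equation (5), $g(\mathcal D)\subset\mathcal D$. Writing $t=\operatorname{Re}u$, define

$$\omega(u)=\log\big(1+3(1+|t|)e^t\big)\quad\text{if }t\le x\text{ and }u\notin\mathcal D,$$

and $\omega(u)=0$ otherwise. By Lemma 3,

$$\mu(\omega)\le C+C\int_2^x\frac{dt}{\log t}\le\frac{Cx}{\log x}.$$

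For a point $s$, write $s_n=g^n(s)$ and $t_n=\operatorname{Re}s_n$. Call $s$ *good* if

$$t_n\notin(x,16x]\text{ for all }n\ge0,\qquad\text{and}\qquad\sum_{n\ge0}\omega(s_n)\le x.$$

By Equation (9) and Markov's inequality, the random orbit violates the two-sided version of these conditions with probability $O(1/\log x)$. The corresponding set of $v$ is invariant under $\mathbb Z+\Gamma$. By Lemma 1(d), the good points therefore have density $1-O(\delta)$ in $Q'$.

Fix a good $s\in Q'$, and let $\tau$ be the first $n$ with $t_n>x$ or $s_n\in\mathcal D$. This time is finite. Otherwise the convergence of $\sum\omega(s_n)$ would force $t_n\to-\infty$, whereas $t_{n+1}\ge t_n$ whenever $t_n\le0$.

With $b_n=3(1+|t_n|)e^{t_n}$ we have

$$\sum_{n<\tau}b_n\le\prod_{n<\tau}(1+b_n)\le e^x.\tag{15}$$

By Equation (4), it follows that $|\operatorname{Im}s_n|\le C+e^x$ for $n\le\tau$. If $n<\tau$ and $|\sigma-s_n|\le1$, then

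$$|g'(\sigma)|\le1+b_n,\qquad|\varepsilon e^\sigma|\le\tfrac12,\qquad|g(\sigma)|\le C(1+|t_n|)e^x.$$

Consequently $|g_\varepsilon(\sigma)-g(\sigma)|\le\alpha b_n$, where $\alpha=Ce^x/|y|$.

Let $\sigma_n=g_\varepsilon^n(s)$ and $d_n=|\sigma_n-s_n|$. As long as $n<\tau$ and $d_n\le1$, we get

$$d_{n+1}+\alpha\le(1+b_n)(d_n+\alpha).$$

Since $d_0=0$, induction and Equation (15) give $d_n\le\alpha e^x=C|y|^{-1/2}$ for all $n\le\tau$. There are two cases.

*Case 1: $s_\tau\in\mathcal D$.* Then $s\in Z_x$, and $\sigma_\tau\in S(\gamma,1/2)$ for some $\gamma\in\Gamma$ with $|\gamma|\le Ce^x$. On this disc $|g_\varepsilon-g|\le Ce^x/|y|$, so $g_\varepsilon$ maps it into $S(\gamma,1/4)$. The iterates therefore converge to a fixed point there. By Equation (14), Newton's method from $\xi+s$ converges to a zero with imaginary part $y+O(|y|^{1/4})$. This zero is not $z^*$.

*Case 2: $t_\tau>x$.* Then $s\notin Z_x$, and $4\log|y|=16x<t_\tau\le x+1+e^x$. Hence $|\sigma_\tau|\le Ce^x$, and

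$$N(\xi+\sigma_\tau)-a=\frac{1/\varepsilon+\sigma_\tau+1}{1+\varepsilon e^{\sigma_\tau}}=O(|y|^{-2}).$$

By (A), the open set $B$ contains $a$. So $\xi+s\in B$.

Thus a good point $s$ satisfies $\xi+s\in B$ exactly when $s\notin Z_x$. Equations (12) and (9) complete the proof. □

We can now state the main result. Let $\log^*R$ be the number of times that the logarithm must be applied to $R$ to obtain a value at most $1$.

**Theorem 1.** *Suppose that (A) holds, and let $\Theta$ be the function of Lemma 4, which does not depend on $a$. Then Equation (3) holds as $R\to\infty$. In particular, there are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $R$,*

$$c_1\,2^{-\log^*R}\le P(R)-\frac12\le c_2\,2^{-\log^*R}.\tag{16}$$

*Moreover,*

$$\lim_{R\to\infty}\frac{P(e^R)-1/2}{P(R)-1/2}=\frac12.\tag{17}$$

**Proof.** If $|z|<R$ and $\operatorname{Re}z\ge2\log R$, then $N(z)=a+O(1/R)$, so $z\in B$. These points fill a proportion $1/2+O(R^{-1}\log R)$ of the disc.

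The cells contained in

$$\{|z|<R,\ \operatorname{Re}z\le-2\log R,\ |\operatorname{Im}z|\ge\sqrt R\}$$

fill a proportion $1/2+O(R^{-1/2})$. By Proposition 1 and Equation (9), $B$ has density $p(\log R)+O(1/\log\log R)$ in each of them. Therefore

$$P(R)=\tfrac12+\tfrac12p(\log R)+O(1/\log\log R).$$

Equation (3) follows from Equation (8) and $\Theta(\log R)=2\Theta(R)$.

The functional equation and monotonicity give $\Theta(1)\le2^{\log^*R}\Theta(R)\le\Theta(0)$ for $R>1$. So the error in Equation (3) is $o(\Theta(R))$, and $P(R)-1/2\sim\Theta(R)/2$. This proves Equations (16) and (17). □

Let $F$ be the closed set of starting points from which the iteration meets a pole or fails to converge to a zero of $G$.

**Theorem 2.**

**(a)** *If (A) holds, then $F$ has zero area.*

**(b)** *For every $a\ne0$, the starting points whose Newton sequence is well defined, bounded and not convergent form a set of Hausdorff dimension two. In particular, $F$ has dimension two.*

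**Proof.** (a) Let $\Sigma$ consist of the zeros of $G$ and the orbit of $a$. This set is closed, countable, forward invariant and disjoint from $F$. Since $N'=GG''/(G')^2$ and $G''$ has no zeros, Lemma 1(a) shows that $\Sigma$ contains all finite critical and asymptotic values of $N$. Hence branches of $N^{-n}$ extend univalently to simply connected domains that avoid $\Sigma$.

Suppose that $|F|>0$. Only countably many orbits meet a pole, so $F$ contains a Lebesgue density point $z_0$ whose orbit $\{z_n\}$ is well defined. Let $\psi_n$ be the branch of $N^{-n}$ with $\psi_n(z_n)=z_0$, and put $\lambda_n=|\psi_n'(z_n)|$.

*Case 1: a subsequence of $\{z_n\}$ stays within bounded distance of the zeros.* Along a further subsequence we find points $\xi_n$, a simply connected domain $U$ and a closed disc $\Delta\subset U$ with the following properties:

- $z_n-\xi_n$ converges to a point of $U$;
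- $U+\xi_n$ avoids $\Sigma$, and $\Delta+\xi_n$ avoids $F$;
- the sets $\psi_n(\Delta+\xi_n)$ are pairwise disjoint.

Indeed, if the subsequence is bounded, we may assume that it converges to a point of $F$. Take $\xi_n=0$, and let $\Delta$ be a small disc in $B\setminus\Sigma$ that is disjoint from all its forward images. A suitable $U$ exists because $\mathbb C\setminus\Sigma$ is a domain.

Otherwise, take distinct zeros $\xi_n\to\infty$ such that $z_n-\xi_n$ converges. By Equation (13), the sets $\Sigma-\xi_n$ converge locally to $\Gamma$. By Lemma 5(b), the limit of $z_n-\xi_n$ is not in $\Gamma$. Take $\Delta=\overline S(1/4,1/8)$ and a bounded $U$ whose closure avoids $\Gamma$. The sets $\psi_n(\Delta+\xi_n)$ are disjoint because they are attracted to different zeros.

By Koebe's theorems, $\psi_n(\Delta+\xi_n)$ has area at least $c\lambda_n^2$ and lies in $S(z_0,C\lambda_n)$. Also, $\psi_n(U+\xi_n)$ contains $S(z_0,c\lambda_n)$ and omits $z^*$, so $\lambda_n$ is bounded. Disjointness now forces $\lambda_n\to0$. Since the sets $\psi_n(\Delta+\xi_n)$ avoid $F$, the point $z_0$ is not a density point. This is a contradiction.

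*Case 2: the distance from $z_n$ to the zeros tends to infinity.* Then $z_n\to\infty$ and $\operatorname{dist}(z_n,\Sigma)\to\infty$. With $w=z-a$ and $\zeta=\zeta(z)$, we have

$$N(z)-a=\frac{w(w+1)}{w+\zeta},\qquad N(z)-z=\frac{1-\zeta}{1+\zeta/w},\qquad N'(z)=\frac{1-\zeta}{(1+\zeta/w)^2}.\tag{18}$$

Write $w_n=z_n-a$ and $\zeta_n=\zeta(z_n)$. By Lemma 5(a), the only possible limit points of $\zeta_n$ are $0$ and $\infty$. By Equations (13) and (18), there is $\beta>0$ such that, for large $n$, $|\zeta_n|\le\beta$ implies $2\le|\zeta_{n+1}/\zeta_n|\le3$. If $0$ were a limit point, then $|\zeta_n|$ would lie in $[\beta,3\beta]$ infinitely often. Hence $\zeta_n\to\infty$.

Since $w_{n+1}\to\infty$, the first formula in (18) gives $\zeta_n/w_n^2\to0$. The third then gives $|N'(z_n)|\to\infty$, so $\lambda_n\to0$. By Koebe's theorems and the choice of $z_0$,

$$\operatorname{dens}(F,S(z_n,\varrho))\to1\quad\text{for every fixed }\varrho>0.\tag{19}$$

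Suppose first that $|\zeta_n/w_n|=|e^{z_n}/a|$ is bounded away from $0$ along a subsequence. Choose $z_n'$ within bounded distance of $z_n$ so that $|e^{z_n'}/a|\ge100$ and $q_n=-aw_ne^{-z_n'}$ is positive. Then $q_n$ is comparable to $|w_n^2/\zeta_n|$, so it tends to infinity. For $|s|<1/2$,

$$N(z_n'+s)-a=q_ne^{-s}\,\frac{1+o(1)}{1-ae^{-z_n'-s}}.$$

Thus $N(z_n'+s)$ lies far out in the sector $|\arg(z-a)|<1$, and its image is close to $a$. So $S(z_n',1/2)\subset B$, contrary to Equation (19).

It remains to consider $\zeta_n/w_n\to0$. Put $q_n=|\zeta_n|$ and $z_n'=z_n-i\arg\zeta_n$, using the principal argument. By Equations (13) and (18),

$$(N(z_n'+s)-z_n')/q_n\to-e^s\quad\text{uniformly for }|s|\le1.$$

So $N$ maps a subdomain of $S(z_n',1/2)$ onto $V_n=S(z_n'-q_n,q_n/4)$ with bounded distortion. Equation (19) gives $\operatorname{dens}(F,V_n)\to1$.

On the other hand, $\operatorname{Re}z_n=\log q_n-\log|w_n|+O(1)$ and $q_n=o(|w_n|)$. In the notation of Proposition 1, the cells in $V_n$ therefore have $|y|\sim|w_n|$ and $h\ge q_n/2$. That proposition gives $\operatorname{dens}(F,V_n)\to0$, a contradiction.

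(b) We construct Cantor sets for $g$ and transfer them to $N$. Fix a branch $\psi$ of $\Phi^{-1}$ on the right half-plane, and let $t$ be a large integer. Koebe's theorems give $ct^{-4}\le|\psi'(t)|\le Ct^4$ and $|\psi(t)|\le Ct^5$. They also give $\psi'=\psi'(t)(1+O(1/t))$ on $S(t,1)$.

Let $I$ and $J$ be the sets of multiples of $t^5$ in $[0,e^t/100]$ and $[e^t,1.1e^t]$, respectively. For $l\in I$ and $j\in J$, put $\Delta_l=\overline S(t+2\pi il,1/2)$ and

$$\chi_{jl}(u)=\Phi\big(\psi(u-2\pi il)+2\pi il-j\big).$$

Then $g^j\circ\chi_{jl}$ is the identity. By Lemma 1(b), the sets $\chi_{jl}(\Delta_l)$ lie in $V=S(-e^t,e^t/5)$. They have diameter $O(t^4)$ and are spaced about $t^5$ or more apart, so they are pairwise disjoint.

For $k\in I$ and $|s|\le1/2$, we have

$$|e^{-t}g(t+2\pi ik+s)+e^s|\le0.07.$$

Since $|e^s-1|>0.3$ for $|s|=2/5$, Rouché's theorem gives a branch $\vartheta_k:V\to S(t+2\pi ik,2/5)$ of $g^{-1}$. On $\Delta_k$, the modulus $|g'|$ is comparable to $e^t$. Hence the inverse branches $\phi=\vartheta_k\circ\chi_{jl}$ of $g^{j+1}$ map $\Delta_l$ into the interior of $\Delta_k$ and satisfy

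$$2\kappa|u-u'|\le|\phi(u)-\phi(u')|\le\tfrac14|u-u'|,\qquad\kappa=ct^{-4}e^{-t}.$$

Each $\Delta_k$ contains $M=\#I\cdot\#J\ge ce^{2t}t^{-10}$ disjoint images.

This is a finite family, and $g_\varepsilon\to g$ locally uniformly as $\varepsilon\to0$. For a sufficiently large zero $\xi$, the iterates of $g_\varepsilon$ therefore have inverse branches with the same properties, with $\kappa$ and $1/2$ in place of $2\kappa$ and $1/4$.

Let $\Lambda$ be the Cantor set obtained by composing these branches. Give mass $M^{-n}$ to each piece of generation $n$. Distinct pieces of that generation are at distance at least $c(t)\kappa^n$, with $c(t)>0$. The mass distribution principle [7] gives

$$\dim_H\Lambda\ge\frac{\log M}{\log(1/\kappa)}\ge2-O\Big(\frac{\log t}t\Big).$$

By Equation (14), the Newton sequences starting in $\xi+\Lambda$ are well defined and bounded. They visit both $\xi+\bigcup_l\Delta_l$ and $\xi+V$ infinitely often, so they do not converge. Letting $t\to\infty$ proves (b). □

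Theorems 1 and 2 compare with earlier work as follows.

- **Kantorovich [2]; Argyros et al. [1].** These results certify convergence from a given starting point. Here one such certificate, at $z_0=a$, determines the asymptotic size of the whole convergence region.
- **Barański, Fagella, Jarque and Karpińska [3].** They study Newton's method for $\alpha e^z+\beta z+\gamma$, which includes $G(-z)$. They identify its singular values and find attracting discs of uniform size around the zeros. These facts reappear in Lemmas 1(a) and 5(b). Their Theorem D excludes wandering domains when the orbit of the asymptotic value stays away from the Julia set. It does not concern area, density or dimension.
- **Wolff [4].** Under assumptions on the critical orbits, she proves that the Julia set has zero area for Newton's method applied to $\int_0^zp(t)e^{q(t)}dt+c$, with polynomials $p$ and $q$. Our $G$ is not of this form, since $G'$ has infinitely many zeros.
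- **McMullen [8]; Peter [9].** The loss of about half of the area at each exponential step, and the use of Koebe's theorems at density points, are familiar from [8]. Functions that change by a constant factor under an exponential map occur in the Hausdorff gauges of [9].
- **Dobbs and Skorulski [10]; Kotus and Świątek [11].** They study infinite absolutely continuous invariant measures for exponential maps. Our $\mu$ is an analogue, built from the classical Poincaré linearizer of $\zeta\mapsto\zeta e^{1-\zeta}$ at $0$. The function $\Phi$ is this linearizer in logarithmic coordinates.
- **Levin and Świątek [12].** They obtain zero area together with hyperbolic dimension two for a different map, which arises in Feigenbaum renormalization.

We know of no earlier asymptotic formula of the type (3) for a basin of Newton's method.

**Remark 1.**

**(a)** The proof explains the rate. An orbit coming from the left at height about $R$ is usually captured by a complex zero at about that height. To reach $z^*$ instead, it typically needs about $\log^*R$ consecutive exponential jumps to the right, each of probability close to $1/2$.

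**(b)** Under (A), Proposition 1 also shows that each fixed zero other than $z^*$ attracts only a proportion $O(1/\log\log R)$ of the disc $|z|<R$.

**(c)** The function $\Theta$ is defined by the limit (10). We do not give a closed form or numerical values for it, and the constants in the error terms are not made explicit.

## 3. Examples

**Example 1.** *Condition (A) holds for every real $a>1$.* As in the motivating example, $G$ is convex on $\mathbb R$, with its minimum at $\log a$ and a zero $z^*>\log a$. Since $a>\log a$ and $G(a)>0$, the sequence starting at $a$ decreases to $z^*$.

**Example 2.** *Condition (A) holds for every complex $a\ne0$ with $|ae^{-a}|\le0.3$.* By Kantorovich's theorem [2], it suffices that $2T\eta\le1$, where $\eta=|G(a)/G'(a)|$ and $T$ bounds $|G''/G'(a)|$ on $\overline S(a,2\eta)$. Here

$$\eta=\left|\frac{ae^{-a}}{1-ae^{-a}}\right|\le\frac37,\qquad T=\eta e^{2\eta},\qquad2T\eta\le\frac{18}{49}e^{6/7}<0.87.$$

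## 4. Application: Wien's Displacement Law

In the dimensionless variable $z$ equal to photon energy divided by thermal energy, Planck's energy density per unit wavelength is proportional to $z^5/(e^z-1)$. Its maximum solves Equation (1) with $a=5$. Example 2 applies with $\eta=0.034864\ldots$, in agreement with [1], and the limit is $z^*=4.965114\ldots$.

By Theorem 2, Newton's method for this problem converges to a zero from almost every complex starting point, although its failures have full dimension. By Theorem 1, the physical solution attracts more than half of every sufficiently large disc centered at the origin. The trivial zero attracts half of the real line, but only a vanishing proportion of these discs.

The leading term $\Theta(R)/2$ of the excess decays very slowly. Since $e^{4\cdot10^6}>10^{10^6}$, it falls by at most a factor of two between $R=4\cdot10^6$ and $R=10^{10^6}$.

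The density per unit frequency leads to $a=3$ and $z^*=2.821439\ldots$. Because $\Theta$ does not depend on $a$, the success probabilities for the two problems differ by $O(1/\log\log R)$. This is asymptotically negligible compared with the distance of either one from $1/2$.
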